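\documentclass[final,12pt,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumerate}
\biboptions{authoryear}

\def\K{\mathcal{K}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A direct proof of the Vallarella--Haimovich theorem on
sampled-data systems and their continuous-time limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a locally Lipschitz plant under nonuniform sampling, with a control
law that tends to a locally Lipschitz feedback as the sampling period vanishes.
The convergence is assumed to be uniform on bounded sets, relative to the norm
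of the state. Vallarella and Haimovich showed that three stability properties
of the limiting continuous-time loop (local exponential, global exponential,
and global asymptotic together with local exponential) are equivalent to their
local or semiglobal counterparts under fast sampling. We give a short,
self-contained proof of all three equivalences. It consists of one Gronwall
estimate, one induction and a passage to the limit, and uses neither
approximate discrete-time models nor Lyapunov functions. It also shows that the
original Lipschitz hypothesis on the sampled control law can be dropped.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A digital controller for a nonlinear plant may come from a discrete-time (DT)
design or from a continuous-time (CT) design that is discretized afterwards.
Each route has its own stability theory. For DT designs, consistency conditions
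carry stability from an approximate model to the exact one, in a practical
sense \citep{NTK99,VH19} or with exponential decay \citep{VCH21}. For CT
designs, one asks whether stability survives when the feedback is sampled and
held \citep{NTC09,Pro20}. For instance, \citet{PF17} use Halanay's inequality
to preserve global exponential stability of globally Lipschitz systems, and
\citet{Lin20} studies semiglobal stabilization at a constant sampling rate.

\citet[Theorem~3.5]{VH22} linked the two routes. They consider a control law
$U(x,T)$ that depends on the current sampling period $T$. Under local Lipschitz
conditions and a condition on the convergence of $U(x,T)$ to $U(x,0)$, they
prove three equivalences between stability under nonuniform sampling and
stability of the CT loop closed by $U(x,0)$. Theirs is the only proof of the
full statement that we know of. It joins four DT models by a one-step
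consistency relation: the sampled CT flow, the Euler model under each of the
two control laws, and the exact model. It then draws on an earlier transfer
theorem for practical stability \citep[Theorem~3.1]{VH19}, and on the results
of \citet{VCH21} on transitivity of consistency, multistep consistency,
Runge--Kutta models and transfer of exponential stability.

The purpose of this note is to prove the same theorem using only Gronwall's
inequality and the existence, uniqueness and continuation of solutions of
differential equations. Three observations make this possible. First, the held
sample can be compared directly with the CT solution, whose speed is known in
advance. This removes the intermediate models and all consistency relations
between them. Second, the three CT properties all yield the same exponential
bound, provided that its overshoot may depend on the initial state. One
induction therefore covers the three cases, and practical stability needs no
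separate theory. Third, the converse implications need no transfer theorem,
because bounds on the samples survive as the period tends to zero.

The induction follows a known principle: control the relative error over a long
finite horizon, and then restart. \citet[Lemma~3.4 and Theorem~3.5]{VCH21}
apply it to pairs of DT models, so it is also one layer of the original proof.
\citet{HMS03} use finite-time convergence to show that a stochastic
differential equation and its discretization are exponentially mean-square
stable together, with nearly equal rates, and a related argument appears in
averaging \citep{AP99}. Finite-horizon comparison of a sampled loop with its CT
counterpart is used for periodically sampled stochastic systems by
\citet{Mao16} and \citet[Section~4]{SWZLM26}. Our contribution is the reduction
of the whole theorem to one elementary estimate and a single use of this
principle.

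\medskip
\noindent\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and
$\N_0$ for the nonnegative integers. The comparison classes $\K$, $\K_\infty$
and $\KL$ are the usual ones \citep{Kha02}. For $T>0$, the set $\Phi(T)$
consists of all sequences $\{T_i\}_{i\in\N_0}$ with values in $(0,T)$.

\section{Problem statement}
\label{sec:problem}

Let $\dot x=f(x,u)$ be a plant with state in $\R^n$ and input in $\R^m$. Let
$U:\R^n\times[0,\infty)\to\R^m$ be a control law and put $u_c(x):=U(x,0)$. The
\emph{CT limit} is the system
\begin{equation}
  \dot y=h(y):=f(y,u_c(y)),\qquad y(0)=x_0. \label{eq:ct}
\end{equation}

\begin{assumption}
\label{ass:lip}
The maps $f$ and $u_c$ are Lipschitz on bounded sets, $f(0,0)=0$ and
$u_c(0)=0$.
\end{assumption}

Positive sampling periods $\{T_i\}$ determine the instants $t_0:=0$,
$t_{k+1}:=t_k+T_k$. The sampled-data trajectory is the continuous solution of
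\begin{equation}
  \dot x(t)=f\bigl(x(t),U(x_k,T_k)\bigr),\qquad t\in[t_k,t_{k+1}),
  \qquad x_k:=x(t_k). \label{eq:sd}
\end{equation}
The recursion $x_{k+1}=\bar F^e_U(x_k,T_k)$ obeyed by its samples is called the
\emph{exact model}. Throughout, $x$ and $y$ denote the solutions of
\eqref{eq:sd} and \eqref{eq:ct} from the same initial state $x_0$. We assume
neither forward completeness nor $t_k\to\infty$.

We use the stability notions of \citet{VH22}. In each of them, the bound
includes existence of the solution concerned. The suffix VSR stands for varying
sampling rate.

\begin{definition}
\label{def:ct}
The CT limit \eqref{eq:ct} is
\begin{enumerate}[i)]
\itemsep0em
\item globally asymptotically stable (GAS) if, for some $\beta\in\KL$,
$|y(t)|\le\beta(|x_0|,t)$ for all $x_0$ and $t\ge0$;
\item locally exponentially stable (LES) if, for some $K\ge1$ and
$R,\lambda>0$, $|y(t)|\le K|x_0|e^{-\lambda t}$ for all $|x_0|\le R$ and
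$t\ge0$;
\item globally exponentially stable (GES) if such an exponential bound holds
for all $x_0$;
\item GALES if both i) and ii) hold.
\end{enumerate}
\end{definition}

\begin{definition}
\label{def:dt}
Say that a bound holds \emph{under fast sampling from radius $M$} if there is
$T^\star>0$ for which it holds whenever $|x_0|\le M$,
$\{T_i\}\in\Phi(T^\star)$ and $k\in\N_0$. The exact model is
\begin{enumerate}[i)]
\itemsep0em
\item semiglobally practically stable (SPS-VSR) if there is $\beta\in\KL$ such
that, for all $M,R>0$, $|x_k|\le\beta(|x_0|,t_k)+R$ under fast sampling from
radius $M$;
\item LES-VSR if, for some $K\ge1$ and $R,\lambda>0$,
$|x_k|\le K|x_0|e^{-\lambda t_k}$ under fast sampling from radius $R$;
\item SLES-VSR if both i) and ii) hold;
\item semiglobally stable (SS-VSR) if there is $\beta\in\KL$ such that, for all
$M>0$, $|x_k|\le\beta(|x_0|,t_k)$ under fast sampling from radius $M$;
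\item semiglobally exponentially stable (SES-VSR) if iv) holds with
$\beta(r,t)=Kre^{-\lambda t}$ for some $K\ge1$ and $\lambda>0$.
\end{enumerate}
\end{definition}

In i), iv) and v) the threshold $T^\star$ may depend on $M$, and in i) also on
$R$, whereas $\beta$ may not.

\section{Main results}
\label{sec:main}

The only hypothesis on $U(\cdot,T)$ for $T>0$ is the following condition of
\citet[Definition~3.1]{VH22}, written here for the pair formed by $U$ and
$U_c(x,T):=u_c(x)$.

\begin{definition}
\label{def:stc}
The pair $(U,U_c)$ is semiglobally small-time convergent consistent (StC) if
every $M\ge0$ admits $\rho\in\K_\infty$ and $T^*>0$ with
\begin{equation}
  |U(z,T)-u_c(z)|\le\rho(T)|z|\qquad
  \text{for }|z|\le M,\ 0\le T<T^*. \label{eq:stc}
\end{equation}
\end{definition}

Theorem~\ref{thm:transfer} passes an exponential bound from \eqref{eq:ct} to
\eqref{eq:sd}. It supplies the three forward implications of
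Theorem~\ref{thm:main}.

\begin{theorem}[Proof in Section~\ref{sec:proof-transfer}]
\label{thm:transfer}
Let Assumption~\ref{ass:lip} hold and let $(U,U_c)$ be StC. Suppose that, for
some $M,\lambda>0$ and some nondecreasing $K:[0,M]\to[1,\infty)$,
\begin{equation}
  |y(t)|\le K(|x_0|)\,|x_0|\,e^{-\lambda t}
  \qquad\text{for }|x_0|\le M,\ t\ge0. \label{eq:hyp}
\end{equation}
Then for all $c>1$ and $\mu\in(0,\lambda)$ there is $T^\star>0$ such that,
whenever $|x_0|\le M$, $\{T_i\}\in\Phi(T^\star)$ and $k\in\N_0$, the solution
$x$ exists on $[0,t_k]$ and
\begin{equation}
  |x(t)|\le c\,K(|x_0|)\,|x_0|\,e^{-\mu t}
  \qquad\text{for }t\in[0,t_k]. \label{eq:concl}
\end{equation}
\end{theorem}

\begin{theorem}[Proof in Section~\ref{sec:proof-main}]
\label{thm:main}
Let Assumption~\ref{ass:lip} hold and let $(U,U_c)$ be StC. Then
\begin{enumerate}[a)]
\itemsep0em
\item \eqref{eq:ct} is LES $\Leftrightarrow$ $\bar F^e_U$ is LES-VSR;
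\item \eqref{eq:ct} is GALES $\Leftrightarrow$ $\bar F^e_U$ is SLES-VSR;
\item \eqref{eq:ct} is GES $\Leftrightarrow$ $\bar F^e_U$ is SES-VSR.
\end{enumerate}
When the conditions in b) hold, $\bar F^e_U$ is also SS-VSR.
\end{theorem}

Items a)--c) are the conclusions of \citet[Theorem~3.5]{VH22}. That theorem has
one more hypothesis, called StL, which requires $U(\cdot,T)$ to vanish at the
origin and to be Lipschitz on each ball, uniformly for small $T$. Here
$U(\cdot,T)$ may be discontinuous away from the origin. The bound
\eqref{eq:concl} also holds between samples, and its overshoot and rate are as
close as desired to those of the CT limit.

\section{Example}
\label{sec:example}

A scalar system shows the scope of these statements. Take $\dot x=u$ and
\[
  U(x,T)=-\bigl(1+\theta(x,T)\bigr)(x+x^3),\qquad |\theta(x,T)|\le\sqrt T,
\]
where the function $\theta$ is otherwise arbitrary. Assumption~\ref{ass:lip}
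holds, and so does \eqref{eq:stc} with $\rho(T)=(1+M^2)\sqrt T$. The CT limit
$\dot y=-y-y^3$ is GES with $K=\lambda=1$. By Theorem~\ref{thm:main}, the exact
model
\[
  x_{k+1}=\bigl[1-T_k\bigl(1+\theta(x_k,T_k)\bigr)(1+x_k^2)\bigr]x_k
\]
is SES-VSR. This includes $\theta(x,T)=\sqrt T\operatorname{sgn}(x-1)$, for
which $U$ is not StL.

The threshold $T^\star$ must be allowed to depend on $M$. Indeed, if
$\theta=0$ and $T_k\equiv T$, then $|x_k|\to\infty$ as soon as $Tx_0^2>2$.

Nor can one take $\mu=\lambda$ in Theorem~\ref{thm:transfer}. If
$\theta=-\sqrt T$ and $T_k\equiv T\in(0,1)$, then $x_{k+1}=q(x_k)x_k$ with
$q(z)=1-(T-T^{3/2})(1+z^2)<1$. Since $q(0)>1-T+T^2/2\ge e^{-T}$, we have
$q(x_0)>e^{-T}$ for small $x_0\ne0$. Then $|x_k|$ decreases, so
$q(x_k)\ge q(x_0)$ for all $k$, and $e^{t_k}|x_k|\to\infty$.

\section{Conclusions}
\label{sec:conclusions}

Under Assumption~\ref{ass:lip} and the StC condition, the three equivalences of
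Vallarella and Haimovich follow from one finite-horizon comparison of the
sampled-data trajectory with its CT limit. Their theory of consistency between
general DT models has other uses, which we do not address, but it is not needed
for these equivalences.

\section{Proofs}
\label{sec:proofs}

Throughout this section, Assumption~\ref{ass:lip} holds and $(U,U_c)$ is StC.

\subsection{Proof of Theorem~\ref{thm:transfer}}
\label{sec:proof-transfer}

We first show that, on a finite horizon, the error caused by sampling is small
relative to the size of the CT solution.

\begin{lemma}
\label{lem:close}
For all $B,\tau,\eps>0$ there is $T^\star>0$ with the following property. If
$|y|\le b\le B$ on $[0,\tau]$ for a constant $b$, and if
$\{T_i\}\in\Phi(T^\star)$ and $t_k\le\tau$, then $x$ exists on $[0,t_k]$ and
$|x-y|\le\eps b$ there.
\end{lemma}

\begin{proof}
We may assume $\eps\le1$. Take $\rho$ and $T^*$ from \eqref{eq:stc} with
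$M=2B$. For $|p|,|q|,|z|\le2B$ and $0\le T<T^*$, the inputs $U(z,T)$ and
$u_c(q)$ range over a bounded set and differ by at most
$\rho(T)|z|+|u_c(z)-u_c(q)|$. Hence Assumption~\ref{ass:lip} gives $L>0$ such
that, for all these arguments, $|h(q)|\le L|q|$ and
\begin{equation}
  |f(p,U(z,T))-h(q)|\le L\bigl(|p-q|+|z-q|+\rho(T)|z|\bigr).
  \label{eq:field}
\end{equation}
Choose $T^\star\in(0,T^*]$ so small that $\delta:=LT^\star+2\rho(T^\star)$
satisfies $\delta e^{2L\tau}\le\eps$. If $b=0$, both solutions vanish, because
$f(0,U(0,T_i))=0$. So let $b>0$.

Consider any $t\le t_k$ such that $x$ exists and $|x|\le2b$ on $[0,t]$, and put
$E(s):=\max_{[0,s]}|x-y|$. Let $s<t$ and $s\in[t_i,t_{i+1})$. Since
$|\dot y|\le Lb$, the held sample satisfies
\[
  |x_i-y(s)|\le|x_i-y(t_i)|+|y(t_i)-y(s)|\le E(s)+LbT^\star.
\]
Thus \eqref{eq:field}, with $(p,q,z,T)=(x(s),y(s),x_i,T_i)$, gives
$|\dot x(s)-\dot y(s)|\le L(2E(s)+\delta b)$. Integrating,
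\[
  E(s)\le L\int_0^s\bigl(2E(v)+\delta b\bigr)\,dv
  \qquad\text{for }s\in[0,t].
\]
Gronwall's inequality, applied to $2E+\delta b$, yields
$2E(t)+\delta b\le\delta b\,e^{2L\tau}\le\eps b$. In particular
$|x(t)|\le3b/2$. So $|x|$, which starts at most at $b$, cannot reach $2b$ for a
first time in $[0,t_k]$. Therefore $x$ exists on all of $[0,t_k]$, and we may
take $t=t_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Choose $\tau>0$ with $cK(M)e^{-(\lambda-\mu)\tau}\le1$. Take $T^\star\le1$ from
Lemma~\ref{lem:close} for $B=K(M)M$, the horizon $\tau+1$ and
$\eps=(c-1)e^{-\lambda(\tau+1)}$. Let $|x_0|\le M$ and
$\{T_i\}\in\Phi(T^\star)$. By \eqref{eq:hyp} and the lemma with
$b=K(|x_0|)|x_0|$, on every interval $[0,t_j]$ with $t_j\le\tau+1$ the solution
$x$ exists and
\begin{equation}
  |x(t)|\le be^{-\lambda t}+\eps b\le cK(|x_0|)\,|x_0|\,e^{-\lambda t}.
  \label{eq:block}
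\end{equation}

We prove the claim by strong induction on $k$, for all these initial states and
sequences at once. If $t_k\le\tau+1$, it follows from \eqref{eq:block}.
Otherwise, since the periods are less than $1$, some $j$ with $0<j<k$ has
$t_j\in[\tau,\tau+1]$. Then \eqref{eq:block} proves the claim on $[0,t_j]$ and,
by the choice of $\tau$, gives $|x_j|\le|x_0|e^{-\mu t_j}\le M$. Apply the
induction hypothesis for $k-j$ to the initial state $x_j$ and the periods
$\{T_{j+i}\}_{i\in\N_0}$. It shows that $x$ exists on $[t_j,t_k]$, where
\[
  |x(t)|\le cK(|x_j|)\,|x_j|\,e^{-\mu(t-t_j)}
  \le cK(|x_0|)\,|x_0|\,e^{-\mu t}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\noindent$\Longrightarrow$) We use Theorem~\ref{thm:transfer} with $c=2$ and
$\mu=\lambda/2$. With a constant function $K$, it gives a) on taking $M=R$, and
c) on taking $M$ arbitrary.

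For b), we verify the familiar fact that GALES gives a bound of the form
\eqref{eq:hyp}; compare the $\K$-exponential stability of \citet{SE95}. Let
$\beta$ be the GAS bound and let $K_0,R,\lambda$ be the LES constants. Define
the finite, nondecreasing functions
\[
  \sigma(r):=\min\{t\ge0:\beta(r,t)\le R\},\qquad
  K(r):=K_0\,e^{\lambda\sigma(r)}\max\{1,\beta(r,0)/R\}.
\]
Put $r=|x_0|$. If $r\le R$, then $|y(t)|\le K(r)re^{-\lambda t}$ by LES. If
$r>R$, then $|y(t)|\le\beta(r,0)$ for $t\le\sigma(r)$, and
$|y(t)|\le K_0Re^{-\lambda(t-\sigma(r))}$ for $t\ge\sigma(r)$. On its own
interval, each of these bounds is at most $K(r)re^{-\lambda t}$. So
\eqref{eq:hyp} holds for every $M$, with the same $K$ and $\lambda$. Since
$rK(r)\le\int_0^{2r}K(v)\,dv$, Theorem~\ref{thm:transfer} shows that
$\bar F^e_U$ is SS-VSR with the $\KL$ function
\[
  \bar\beta(r,t):=2e^{-\lambda t/2}\int_0^{2r}K(v)\,dv.
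\]
In particular it is SPS-VSR. By a) it is also LES-VSR, and hence SLES-VSR.

\medskip
\noindent$\Longleftarrow$) Fix $x_0$ and any $t>0$ such that $y$ exists on
$[0,t]$. Sample with the constant period $t/N$, so that $t_N=t$.
Lemma~\ref{lem:close}, with $\tau=t$ and $b=B=1+\max_{[0,t]}|y|$, shows that
the resulting sample $x_N$ tends to $y(t)$ as $N\to\infty$.

If $\bar F^e_U$ is SPS-VSR, then for each $R>0$ we have
$|x_N|\le\beta(|x_0|,t)+R$ for all large $N$. Letting $N\to\infty$ and then
$R\to0$ gives $|y(t)|\le\beta(|x_0|,t)$. In the same way, LES-VSR gives
$|y(t)|\le K|x_0|e^{-\lambda t}$ for $|x_0|\le R$, and SES-VSR gives this bound
for all $x_0$. Each of these bounds rules out finite escape of $y$, and so
holds for all $t\ge0$. Thus SPS-VSR, LES-VSR and SES-VSR imply GAS, LES and
GES, respectively, which proves the three converse implications. \qed

\begin{thebibliography}{99}

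\bibitem[Aeyels and Peuteman(1999)]{AP99}
Aeyels, D., Peuteman, J., 1999. On exponential stability of nonlinear
time-varying differential equations. Automatica 35, 1091--1100.

\bibitem[Higham et~al.(2003)]{HMS03}
Higham, D.J., Mao, X., Stuart, A.M., 2003. Exponential mean-square stability of
numerical solutions to stochastic differential equations. LMS Journal of
Computation and Mathematics 6, 297--313.

\bibitem[Khalil(2002)]{Kha02}
Khalil, H.K., 2002. Nonlinear Systems, 3rd ed. Prentice Hall.

\bibitem[Lin(2020)]{Lin20}
Lin, W., 2020. When is a nonlinear system semiglobally asymptotically
stabilizable by digital feedback? IEEE Transactions on Automatic Control 65.

\bibitem[Mao(2016)]{Mao16}
Mao, X., 2016. Almost sure exponential stabilization by discrete-time
stochastic feedback control. IEEE Transactions on Automatic Control 61,
1619--1624.

\bibitem[Ne\v{s}i\'c et~al.(2009)]{NTC09}
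Ne\v{s}i\'c, D., Teel, A.R., Carnevale, D., 2009. Explicit computation of the
sampling period in emulation of controllers for nonlinear sampled-data systems.
IEEE Transactions on Automatic Control 54, 619--624.

\bibitem[Ne\v{s}i\'c et~al.(1999)]{NTK99}
Ne\v{s}i\'c, D., Teel, A.R., Kokotovi\'c, P.V., 1999. Sufficient conditions for
stabilization of sampled-data nonlinear systems via discrete-time
approximations. Systems \& Control Letters 38, 259--270.

\bibitem[Pepe and Fridman(2017)]{PF17}
Pepe, P., Fridman, E., 2017. On global exponential stability preservation under
sampling for globally Lipschitz time-delay systems. Automatica 82, 295--300.

\bibitem[Proskurnikov(2020)]{Pro20}
Proskurnikov, A.V., 2020. Does sample-time emulation preserve exponential
stability? In: Proc.\ 23rd ACM International Conference on Hybrid Systems:
Computation and Control, pp.~1--8.

\bibitem[S{\o}rdalen and Egeland(1995)]{SE95}
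S{\o}rdalen, O.J., Egeland, O., 1995. Exponential stabilization of nonholonomic
chained systems. IEEE Transactions on Automatic Control 40, 35--49.

\bibitem[Sun et~al.(2026)]{SWZLM26}
Sun, K., Wang, Y., Zhou, S., Lin, W., Mao, X., 2026. High-probability
sampled-data stabilization of general nonlinear stochastic systems.
arXiv:2609.27345.

\bibitem[Vallarella et~al.(2021)]{VCH21}
Vallarella, A.J., Cardone, P., Haimovich, H., 2021. Semiglobal exponential
input-to-state stability of sampled-data systems based on approximate
discrete-time models. Automatica 131. arXiv:2007.14011.

\bibitem[Vallarella and Haimovich(2019)]{VH19}
Vallarella, A.J., Haimovich, H., 2019. State measurement error-to-state
stability results based on approximate discrete-time models. IEEE Transactions
on Automatic Control 64. arXiv:1803.08970.

\bibitem[Vallarella and Haimovich(2022)]{VH22}
Vallarella, A.J., Haimovich, H., 2022. On the stability of nonlinear
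sampled-data systems and their continuous-time limits. arXiv:2202.10549.

\end{thebibliography}

\end{document}
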